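\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newcommand*\D{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{R\'enyi Pufferfish Privacy without the Exact Divergence: A Short Proof for Gaussian and Mixture Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang et al.\ calibrated Gaussian noise for R\'enyi Pufferfish Privacy (RPP) under Gaussian and Gaussian-mixture priors.
Their proof computes the R\'enyi divergence between two Gaussians exactly and then relaxes it to a rational function.
We give a self-contained proof that never computes the divergence.
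It rests on one elementary fact: between two Gaussians, the mean of the privacy loss is bounded by a multiple of its mean squared slope.
We use this fact twice and add the two inequalities.
The closed-form mechanism and the mixture mechanism both follow, and a factor $\alpha/(\alpha-1)$ drops out of their variance term.
We also show that a positivity condition, left implicit in the original mixture theorem, cannot be omitted.
\end{abstract}

\begin{IEEEkeywords}
Pufferfish privacy, R\'enyi divergence, privacy loss, Gaussian prior, Gaussian mixture model
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{ublished} data can reveal a secret that they do not contain, simply by being correlated with it.
Pufferfish Privacy~\cite{km14} accounts for this by comparing the distributions of a release under two competing secrets, given what the adversary believes about the data.
R\'enyi Pufferfish Privacy (RPP)~\cite{pbtb24} makes the comparison in R\'enyi divergence.
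To design a mechanism, one needs a bound on this divergence that is explicit enough to be solved for the noise level.

Yang et al.~\cite{yang26} obtained such a bound for Gaussian noise.
Their main result comes in two forms: a closed-form noise variance for Gaussian priors~\cite[Theorem~III.5]{yang26}, and a sufficient condition for Gaussian mixture model (GMM) priors~\cite[Theorem~IV.1]{yang26}.
Both are proved by evaluating the integral $\int p^\alpha q^{1-\alpha}$ for two Gaussian densities.
The resulting formula is transcendental in the noise variance, so a second calculation replaces it with a rational upper bound.

In this paper, we go to the rational bound directly.
The privacy loss $\ell=\ln(p/q)$ is quadratic, so its slope $\ell'$ is affine and the second moment of $\ell'$ can be read off.
This moment controls the mean of $\ell$.
It also controls the gap between that mean and the R\'enyi divergence, because the gap is, up to a factor $\alpha-1$, the mean privacy loss of $p$ against a third Gaussian.
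We need to know only the variance of that Gaussian.

Our contributions are the following.
\begin{enumerate}
\item We prove both theorems of~\cite{yang26} from the definition of RPP, without deriving or quoting the Gaussian R\'enyi divergence. The only estimates are $\ln t\le t-1$ and, for mixtures, the convexity of $t^\alpha$.
\item The same proof removes a factor $\alpha/(\alpha-1)$ from the variance term. The resulting noise level is never larger than that of~\cite{yang26}, and it is monotone in both privacy parameters.
\item We state the domain of the mixture theorem explicitly and give a counterexample outside it.
\end{enumerate}

\textbf{Related Works.}
Wasserstein mechanisms for Pufferfish Privacy go back to~\cite{swc17} and were adapted to RPP in~\cite{pbtb24,dyz26}.
Gaussian and GMM priors were treated for approximate Pufferfish Privacy in~\cite{ding24} and for RPP in~\cite{yang26}, which is the work closest to ours.
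The exact Gaussian divergence is recorded in~\cite{gal13,vh14}.
Rational bounds for unequal variances also appear in differential privacy, where~\cite{hmb24} again starts from the exact formula.

Our tools are classical.
Lemma~\ref{lem:slope} is the logarithmic Sobolev inequality of Stam~\cite{stam59} and Gross~\cite{gross75} in the elementary case where both densities are Gaussian; we prove this case and do not use the general one.
The normalized density $p^\alpha q^{1-\alpha}$ is the standard link between R\'enyi and Kullback--Leibler divergences~\cite{shayevitz10,vh14}.
Logarithmic Sobolev inequalities have been used to bound R\'enyi divergence by the mean squared slope under this tilted density~\cite[Lemma~5]{vw19}, and by an exponential moment of the squared slope~\cite[Lemma~5.5]{lc26}.
The latter paper also points out that slopes are free of normalizing constants.
In our argument the tilted density is the \emph{reference} density, so that every average is taken under $p$.
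The passage to mixtures is the usual convexity argument, as in~\cite{ns18,yang26}.

\textbf{Notation.}
Throughout, $\alpha>1$ and $\epsilon>0$.
The symbol $\N(\mu,a)$ stands both for the Gaussian law with mean $\mu$ and variance $a$ and for its density.
A prime denotes differentiation in the released value $y$, and $\E[f]=\int f(y)p(y)\D y$ is always an average under the density named $p$.

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting.
Sections~\ref{sec:gauss} and~\ref{sec:gmm} prove the theorems for Gaussian and GMM priors.
Section~\ref{sec:compare} compares the argument with the original one, and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries}\label{sec:prelim}

\textbf{Pufferfish Privacy Framework.}
A real query output $X$ is correlated with a secret.
We are given a set $\mathcal{Q}$ of ordered pairs of secrets to be kept indistinguishable, and a set $\mathcal{P}$ of prior beliefs, each of which specifies the law of $X$ given each secret.
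The release is $Y=X+N_\theta$, where $N_\theta\sim\N(0,\theta^2)$ is independent of $X$ and of the secret.
For positive probability densities $p$ and $q$, the R\'enyi divergence is defined by
\begin{align}\label{eq:renyi}
e^{(\alpha-1)D_\alpha(p\|q)}=\int p(y)^\alpha q(y)^{1-\alpha}\D y .
\end{align}

\begin{definition}[RPP~\cite{pbtb24}]
The release $Y$ satisfies $(\alpha,\epsilon)$-RPP if
\begin{align*}
D_\alpha\big(P(y|s_i,\rho)\,\|\,P(y|s_j,\rho)\big)\le\epsilon
\end{align*}
whenever $(s_i,s_j)\in\mathcal{Q}$ and $\rho\in\mathcal{P}$.
\end{definition}

In each proof we fix one pair $(s_i,s_j)$ and one belief $\rho$.
The dependence of the prior parameters on $\rho$ is suppressed.

\textbf{Gaussian Densities.}
Adding $N_\theta$ turns $\N(\mu,\sigma^2)$ into $\N(\mu,\sigma^2+\theta^2)$, and it acts on a mixture component by component.
All variances $\sigma^2+\theta^2$ are taken to be positive.
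We also recall that the exponential of a quadratic polynomial with leading coefficient $-1/(2v)<0$ is a positive multiple of a Gaussian density of variance $v$.

\section{RPP Gaussian Priors}\label{sec:gauss}

In this section, we bound the divergence between two Gaussians and then solve the bound for the noise variance.

\subsection{Bounding the Divergence}

We begin by comparing the mean of the privacy loss with its slope.

\begin{lemma}[Mean and slope]\label{lem:slope}
Let $p=\N(\mu,a)$, $g=\N(m,v)$ and $h=\ln(p/g)$. Then
\begin{align}\label{eq:slope}
2\E[h]\;\le\;\frac1v\Big((\mu-m)^2+\frac{(v-a)^2}{a}\Big)\;=\;v\,\E[(h')^2].
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:slope}]
We have $2h(y)=\ln\frac va+\frac{(y-m)^2}{v}-\frac{(y-\mu)^2}{a}$. Averaging and differentiating give
\begin{align*}
2\E[h]&=\frac{(\mu-m)^2}{v}+\frac av-1+\ln\frac va,\\
v\,h'(y)&=(\mu-m)-\frac{v-a}{a}\,(y-\mu).
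\end{align*}
Use $\ln\frac va\le\frac va-1$ in the first line, and take the second moment of the second line.
\end{proof}

Two applications of the lemma give the bound that drives both mechanisms.

\begin{proposition}[Divergence bound]\label{prop:bound}
Let $p=\N(\mu_i,a)$ and $q=\N(\mu_j,b)$, and put $\Delta=(\mu_i-\mu_j)^2$ and $\delta=b-a$. If $c=a+\alpha\delta>0$, then
\begin{align}\label{eq:bound}
D_\alpha(p\|q)\le\frac{\alpha}{2c}\Big(\Delta+\frac{\delta^2}{a}\Big).
\end{align}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Write $D=D_\alpha(p\|q)$, $\ell=\ln(p/q)$ and $J=\E[(\ell')^2]$.
The quadratic $\ln(p^\alpha q^{1-\alpha})$ has leading coefficient $\frac{\alpha-1}{2b}-\frac{\alpha}{2a}=-\frac{c}{2ab}$.
By \eqref{eq:renyi}, $D$ is therefore finite and $r=e^{-(\alpha-1)D}p^\alpha q^{1-\alpha}$ is a Gaussian density of variance $ab/c$.
Since $\ln(p/r)=(\alpha-1)(D-\ell)$, Lemma~\ref{lem:slope} with $g=q$ and with $g=r$ gives
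\begin{align*}
2\E[\ell]\le bJ
\qquad\text{and}\qquad
2\big(D-\E[\ell]\big)\le(\alpha-1)\frac{ab}{c}J .
\end{align*}
As $c+(\alpha-1)a=\alpha b$, their sum is $2D\le\alpha b^2J/c$.
Finally, $b^2J=\Delta+\delta^2/a$ by the equality in \eqref{eq:slope}.
\end{proof}

\subsection{Closed-form Gaussian Mechanism}

We state both theorems with a parameter $\kappa\ge1$.
The choice $\kappa=\alpha/(\alpha-1)$ gives the conditions of~\cite{yang26} exactly, and $\kappa=1$ gives the strongest statements.

\begin{theorem}[Closed-form mechanism]\label{thm:closed}
Let $\kappa\ge1$. Suppose that, for every pair in $\mathcal{Q}$ and belief in $\mathcal{P}$, we have $X|s_i\sim\N(\mu_i,\sigma_i^2)$, $X|s_j\sim\N(\mu_j,\sigma_j^2)$ and
\begin{align}\label{eq:closed}
\theta^2\ge\frac{\alpha}{4\epsilon}\bigg(A+\sqrt{A^2+\frac{8\epsilon\kappa\delta^2}{\alpha}}\bigg)-\sigma_i^2,
\end{align}
where $\Delta=(\mu_i-\mu_j)^2$, $\delta=\sigma_j^2-\sigma_i^2$ and $A=\Delta-2\epsilon\delta$.
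Then $Y$ satisfies $(\alpha,\epsilon)$-RPP.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Put $a=\sigma_i^2+\theta^2$ and $c=a+\alpha\delta$.
The two laws of $Y$ are $\N(\mu_i,a)$ and $\N(\mu_j,a+\delta)$.
By \eqref{eq:closed}, $a$ is at least the larger root of $\frac{2\epsilon}{\alpha}x^2-Ax-\kappa\delta^2$, so this polynomial is nonnegative at $a$. Dividing by $a$ yields
\begin{align}\label{eq:budget}
\Delta+\frac{\kappa\delta^2}{a}\le2\epsilon\Big(\frac a\alpha+\delta\Big)=\frac{2\epsilon c}{\alpha}.
\end{align}
Hence $c>0$ if $\delta\ne0$, while $c=a>0$ if $\delta=0$.
Now \eqref{eq:bound} and \eqref{eq:budget} bound the divergence by $\epsilon$.
\end{proof}

The next observation is a by-product and is not needed for either theorem.

\begin{proposition}[Monotonicity]\label{prop:mono}
For $\kappa=1$, the right-hand side of \eqref{eq:closed} is non-increasing in $\epsilon$ and non-decreasing in $\alpha$.
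\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:mono}]
The roots of the polynomial above have nonpositive product, so the larger one is the infimum of all $a>0$ that satisfy \eqref{eq:budget}.
Any such $a$ has $a/\alpha+\delta\ge0$, and so it still satisfies the inequality when $\epsilon$ is raised or $\alpha$ is lowered.
\end{proof}

Thus the regime of~\cite[Proposition~III.7]{yang26}, in which a larger order calls for less noise, is caused by the factor $\alpha/(\alpha-1)$.

\section{RPP Gaussian Mixture Models}\label{sec:gmm}

In this section, we apply Proposition~\ref{prop:bound} to pairs of mixture components.

\subsection{Mechanism Design}

Let the priors be
\begin{equation}\label{eq:priors}
\begin{aligned}
X|s_i&\sim\sum_{k=1}^K w_{i,k}\,\N(\mu_{i,k},\sigma_{i,k}^2),\\
X|s_j&\sim\sum_{l=1}^L w_{j,l}\,\N(\mu_{j,l},\sigma_{j,l}^2).
\end{aligned}
\end{equation}
A \emph{coupling} is a nonnegative matrix $\pi$ with row sums $w_{i,k}$ and column sums $w_{j,l}$.
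Sums over $(k,l)$ below run over the pairs with $\pi_{k,l}>0$. For these pairs, put
\begin{align*}
\Delta_{k,l}&=(\mu_{i,k}-\mu_{j,l})^2, & a_k&=\sigma_{i,k}^2+\theta^2,\\
\delta_{k,l}&=\sigma_{j,l}^2-\sigma_{i,k}^2, & c_{k,l}&=a_k+\alpha\delta_{k,l}.
\end{align*}

\begin{theorem}[Mixture mechanism]\label{thm:gmm}
Let $\kappa\ge1$. Suppose that, for every pair in $\mathcal{Q}$ and belief in $\mathcal{P}$, the priors have the form \eqref{eq:priors} and admit a coupling $\pi$ with $c_{k,l}>0$ on its support and
\begin{align}\label{eq:gmm}
\sum_{k,l}\pi_{k,l}\exp\bigg\{\frac{\alpha(\alpha-1)}{2c_{k,l}}\Big(\Delta_{k,l}+\frac{\kappa\delta_{k,l}^2}{a_k}\Big)\bigg\}\le e^{(\alpha-1)\epsilon}.
\end{align}
Then $Y$ satisfies $(\alpha,\epsilon)$-RPP.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:gmm}]
Let $p_k$ and $q_l$ be the components after noise is added.
The two densities of $Y$ are $P=\sum_{k,l}\pi_{k,l}p_k$ and $Q=\sum_{k,l}\pi_{k,l}q_l$.
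At each point, $P/Q$ is the average of the ratios $p_k/q_l$ with weights $\pi_{k,l}q_l/Q$. By the convexity of $t^\alpha$,
\begin{align*}
P^\alpha Q^{1-\alpha}\le\sum_{k,l}\pi_{k,l}\,p_k^\alpha q_l^{1-\alpha}.
\end{align*}
Integrate, and bound each term by Proposition~\ref{prop:bound}.
Then \eqref{eq:gmm} gives $D_\alpha(P\|Q)\le\epsilon$.
\end{proof}

Theorem~IV.1 of~\cite{yang26} is the case in which $\kappa=\alpha/(\alpha-1)$ and $\pi$ is the optimal transport coupling for the cost $\Delta_{k,l}+(\sigma_{i,k}-\sigma_{j,l})^2$.

\subsection{The Positivity Condition}

The condition $c>0$ is imposed in~\cite[Section~III-A]{yang26}.
It is not repeated in the mixture theorem there, although the proof needs it for each coupled pair of components.
Without it, the statement is false.

To see this, take $\alpha=\kappa=2$ and $\theta^2=1$, with
\begin{align*}
X|s_i\sim\N(0,5),\qquad X|s_j\sim\tfrac12\N(0,1)+\tfrac12\N(0,5).
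\end{align*}
There is only one coupling, and $c_{1,1}=-2$.
The left-hand side of \eqref{eq:gmm} equals $\frac12(e^{-8/3}+1)<1$, so \eqref{eq:gmm} holds for every $\epsilon>0$.
But the two laws of $Y$ differ, so their divergence is positive and RPP fails for small $\epsilon$.

\section{Comparison}\label{sec:compare}

\textbf{Proof.}
The route of~\cite{yang26} from the definition to a rational bound has two stages.
The first~\cite[Corollary~III.3]{yang26} establishes
\begin{align}\label{eq:exact}
D_\alpha(p\|q)=\frac{\alpha\Delta}{2c}+\frac{1}{2(\alpha-1)}\ln\frac{a^{1-\alpha}b^\alpha}{c}.
\end{align}
This takes completing a square in five parameters, reducing the remainder to a multiple of $\Delta$, and collecting three normalizing constants.
The second stage separates the two terms of \eqref{eq:exact}, rewrites the last one in a new variable, bounds one logarithm from above and another from below, and recombines the terms.

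Lemma~\ref{lem:slope} and Proposition~\ref{prop:bound} replace both stages.
Only the leading coefficient of $\ln(p^\alpha q^{1-\alpha})$ is computed, and neither the mean of $r$ nor its normalizing constant is ever found.
The mean mismatch and the variance mismatch appear together, as the second moment $b^2J$ of one affine function.
The two closing steps, solving a quadratic and averaging over a coupling, are those of~\cite{yang26}.
The saving thus lies in doing without \eqref{eq:exact}.
A reader who takes that formula as given can also reach $\kappa=1$ from it, by applying $\ln t\le t-1$ at $t=b/a$ and $t=b/c$.

\textbf{Utility.}
When $\delta\ne0$, the threshold \eqref{eq:closed} is strictly smaller for $\kappa=1$ than for $\kappa=\alpha/(\alpha-1)$.
For instance, take the ordered pair of priors $\N(0,1)$, $\N(1,3)$ with $\alpha=2$ and $\epsilon=1/4$, so that $A=0$.
The threshold for $\theta^2$ falls from $4\sqrt2-1\approx4.66$ to $3$.

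\section{Conclusion}\label{sec:conclusion}

The Gaussian and GMM mechanisms of Yang et al.\ can be justified without knowing the R\'enyi divergence between two Gaussians.
It is enough to bound the mean privacy loss by its mean squared slope, once against the competing output and once against the tilted density.
The sum of these two bounds yields both theorems, with a smaller variance term.

\end{document}
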